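# Exact Scanning for Query-Shaped Anomalies in Sparse Attributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Without structural constraints, the most anomalous subset of a network lies in a list of linearly many candidates. We ask which *query graphs* preserve this property when the subset must match the query. For networks of bounded degeneracy we give a complete answer: the only obstruction is an induced path on five vertices. If the query has no such path, $O(n)$ candidates suffice, and every convex scan statistic can be maximized exactly in $O(n\log^2 n)$ time. For every other connected query, $\Omega(n^{3/2})$ candidates may be needed, and maximizing the Kulldorff or expectation-based Poisson statistic is at least as hard as finding a minimum-weight triangle. We also determine the exact exponent for several families of queries, including double stars in arbitrary networks.

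## 1 Introduction

An analyst often knows the shape of an anomaly before knowing its location. One client may attack several servers, or an infection may pass between two neighboring hubs. Wu *et al.* [2017] describe such knowledge by a query graph $\mathbb Q$ and search the family $\mathcal M(\mathbb Q)$ of its matches in a network. With observed counts $c_v$ and expected counts $d_v$, the task is

$$\max\ F\Big(\sum_{v\in S}c_v,\ \sum_{v\in S}d_v\Big)\qquad s.t.\ \ S\in\mathcal M(\mathbb Q),\tag{1}$$

where the scan statistic $F$ is convex.

If all subsets are allowed, *linear-time subset scanning* [Neill, 2012] solves the problem with one sort and $O(n)$ evaluations of $F$. The candidate list does not depend on $F$. **Which queries still admit a linear list?** Listing all matches is not an option even in sparse networks: a star with $s$ vertices can have $\Theta(n^{s-1})$ matches in a tree.

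**Related work.** Three lines of research bear on this question.

1) **Constrained scanning.** Graph-TPP [Wu *et al.*, 2017] alternates gradient steps with projections onto $\mathcal M(\mathbb Q)$. Its guarantee assumes a restricted convexity condition which, as Zhou and Chen [2016] note, the two Poisson statistics do not satisfy. Zhang *et al.* [2021] apply subset scanning to approximate query matching. The exact method of Speakman *et al.* [2015] for connected subgraphs is exponential in the worst case.

2) **Parametric optimization.** When the query is one edge, the worst-case list has size $\Theta(n^{4/3})$ [Eisenbrand *et al.*, 2008; Bílka *et al.*, 2010]. Parametric shortest paths can have $n^{\Theta(\log n)}$ optimal solutions; see [Gajjar and Radhakrishnan, 2019]. Hrubeš and Yehudayoff [2021] bound such counts by monotone formula size, a principle that we also use.

3) **Patterns in sparse graphs.** Bressan [2021] decomposes an oriented pattern by its sources. For counting homomorphisms in linear time, the obstructions are induced cycles of length at least six [Bera *et al.*, 2022]. Our recursion adapts the evaluation of hierarchical database queries [Dalvi and Suciu, 2007].

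We have not found a classification of queries for Problem (1) in this literature. Our contributions are as follows.

- **An exact near-linear algorithm.** It handles every query without an induced five-vertex path $P_5$. Examples are stars, complete bipartite graphs and double stars, which model the three kinds of shape tested by Wu *et al.*
- **A converse for all other queries.** One induced $P_5$ forces $\Omega(n^{3/2})$ candidates, whatever the rest of the query looks like. The construction needs no vertex labels or edge attributes.
- **Exact exponents.** The exponent $3/2$ is attained, and subdivided stars with $t$ legs have exponent $2-1/t$. In arbitrary networks of size $m$, double stars need $\Theta(m^{5/4})$ candidates.

## 2 Problem Formulation

**Attributed Graph.** The network $\mathbb G=(V,E)$ has $n$ vertices and size $m=n+|E|$. Each vertex has an attribute $w(v)\in\mathbb R^2$, such as $(c_v,d_v)$. We write $w(S)=\sum_{v\in S}w(v)$.

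The network is *$\kappa$-degenerate*, with $\kappa\ge1$, if every subgraph has a vertex of degree at most $\kappa$. Repeatedly removing such a vertex gives, in linear time, an acyclic orientation with out-degrees at most $\kappa$.

**Query and Matches.** The query $\mathbb Q$ is a fixed connected graph with $s\ge2$ vertices, called *roles*. A *match* is the vertex set of a subgraph of $\mathbb G$ isomorphic to $\mathbb Q$. The subgraph need not be induced. The query is *$P_5$-free* if it has no induced path on five vertices.

**Scan Polygon.** Define

$$\Pi=\operatorname{conv}\{w(S):S\in\mathcal M(\mathbb Q)\}.\tag{2}$$

We call the extreme points of a polygon $P$ its *corners* and write $|P|$ for their number. Every convex function attains its maximum over $\Pi$ at a corner. Conversely, each corner is the unique maximizer of some linear function. Thus $|\Pi|$ is the length of the shortest candidate list that works for all convex $F$.

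Let $h_{\mathbb Q,\kappa}(n)$ be the largest $|\Pi|$ over $\kappa$-degenerate networks with at most $n$ vertices. Let $h_{\mathbb Q}(m)$ be the largest $|\Pi|$ over all networks of size at most $m$. Translating every attribute only translates $\Pi$, so requiring positive attributes changes neither quantity.

Hidden constants depend on $\mathbb Q$ and $\kappa$. Running times count arithmetic operations, comparisons and evaluations of $F$.

## 3 Preliminary: Polygons, Colors and Sources

**Polygon operations.** For convex polygons in the plane,

$$|\operatorname{conv}(P\cup P')|\le|P|+|P'|,\qquad |P+P'|\le|P|+|P'|,\tag{3}$$

where $+$ is the Minkowski sum. For inputs with $N$ corners in total, either operation takes $O(N\log N)$ time. Polygons may be points, segments or empty.

**Color coding.** For a coloring $\chi:V\to V_{\mathbb Q}$, consider the embeddings $f$ of $\mathbb Q$ with $\chi(f(q))=q$ for every role $q$. This condition makes $f$ injective automatically [Alon *et al.*, 1995]. Let $\Pi_\chi$ be the polygon of these embeddings.

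Fix one embedding for each corner of $\Pi$. A random coloring keeps it with probability $s^{-s}$, and its point is then a corner of $\Pi_\chi$. Hence

$$|\Pi|\le s^s\max_\chi|\Pi_\chi|.\tag{4}$$

A family of $O(\log n)$ colorings that together keep every embedding can be built in $O(n\log n)$ time. Take an $s$-perfect hash family [Naor *et al.*, 1995] and compose it with all permutations of the roles.

**Sources.** Orient $\mathbb G$ as in Section 2. Each embedding induces one of at most $s!$ acyclic orientations $\vec{\mathbb Q}$ of the query. Let $\Pi_{\chi,\vec{\mathbb Q}}$ be the polygon for a fixed coloring and orientation.

For a source $r$ of $\vec{\mathbb Q}$, let $R(r)$ be the set of roles reachable from $r$, including $r$. Let $\Phi_r$ be the set of maps $R(r)\to V$ that respect colors and arcs. Following out-arcs lists these maps in linear time and gives

$$\sum_r|\Phi_r|\le\kappa^{s-1}n.\tag{5}$$

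Every role and every arc lies inside some $R(r)$. Therefore a map on $V_{\mathbb Q}$ is a valid embedding exactly when its restriction to each $R(r)$ belongs to $\Phi_r$. Put

$$\operatorname{src}(q)=\{r:q\in R(r)\}.$$

## 4 Methodology

### 4.1 Polygon Scan Algorithm

The algorithm rests on one structural fact.

**Lemma 1.** *If $\mathbb Q$ is $P_5$-free, then in every acyclic orientation any two sets $\operatorname{src}(q)$ are nested or disjoint. (Proof: see Appendix A.)*

These sets, together with the set of all sources, form a tree under inclusion. Its leaves are the singletons $\{r\}=\operatorname{src}(r)$. For a node $Z$, define

$$\begin{aligned}\operatorname{up}(Z)&=\{q:\operatorname{src}(q)\supseteq Z\},\\ \operatorname{own}(Z)&=\{q:\operatorname{src}(q)=Z\}.\end{aligned}$$

We compute polygons $P(Z,\alpha)$ indexed by maps $\alpha:\operatorname{up}(Z)\to V$, storing only the nonempty ones. At a leaf $Z=\{r\}$, the polygon is the point $w(\alpha(\operatorname{own}(Z)))$ if $\alpha\in\Phi_r$, and is empty otherwise. At a node with children $Z_1,\dots,Z_p$,

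$$P(Z,\alpha)=w(\alpha(\operatorname{own}(Z)))+\sum_{i=1}^p\operatorname{conv}\bigcup_{\beta\text{ extends }\alpha}P(Z_i,\beta).\tag{6}$$

**Algorithm 1: Polygon Scan**

**Input:** network $\mathbb G$, attributes $w$, $P_5$-free query $\mathbb Q$, convex statistic $F$
**Result:** a match maximizing $F$

1. Orient $\mathbb G$ and build the family of colorings.
2. For every coloring and every acyclic orientation of $\mathbb Q$:
   - list the sets $\Phi_r$; ▷ *List*
   - evaluate (6) from the leaves to the root; ▷ *Combine*
   - save the corners of the root polygons.
3. Compute the convex hull of the saved points. ▷ *Merge*
4. Return a match for the corner with the largest $F$. ▷ *Scan*

Each stored corner carries a partial embedding that realizes it.

**Discussion:** In (6), each child polygon is used by only one parent polygon. This keeps the total size linear. An induced $P_5$ permits two polygons to be paired through a third object, so that each can be reused with many partners.

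### 4.2 Theoretical Analysis

**Theorem 1 (Linear Candidate List).** *Let $\mathbb Q$ be $P_5$-free. Then*

$$h_{\mathbb Q,\kappa}(n)\le s^{2s}\kappa^{s-1}n,$$

*and Algorithm 1 computes $\Pi$, with a match for every corner, in $O(n\log^2n)$ time. (Proof: see Appendix A.)*

**Theorem 2 (The Obstruction).** *If $\mathbb Q$ contains an induced $P_5$ and $\kappa\ge s-3$, then*

$$h_{\mathbb Q,\kappa}(n)=\Omega(n^{3/2}).$$

*(Proof: see Appendix B.)*

Disjoint copies of $\mathbb Q$ can realize $\lfloor n/s\rfloor$ corners. So for $\kappa\ge s$, **the worst-case list has length $\Theta(n)$ if and only if the query is $P_5$-free**. No query has an exponent strictly between $1$ and $3/2$. These statements use no complexity assumption.

The difficulty in Theorem 2 is that matches are unlabeled. A copy of $\mathbb Q$ may sit in the network in an unintended way and hide the intended corners. We exclude such copies by vertex weights derived from the number of edges and the sum of squared degrees of $\mathbb Q$.

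### 4.3 Application to Graph Scan Statistics

Let $C,D$ be the observed and expected totals of a match, and let $C_0,D_0$ be those of the network. For positive counts, the two statistics used by Wu *et al.* are

$$\begin{aligned}F_{EBP}&=C\ln(C/D)+D-C,\\ F_{KULL}&=C\ln(C/D)+(C_0-C)\ln\frac{C_0-C}{D_0-D}.\end{aligned}$$

Both are convex in $(C,D)$.

The *minimum-weight triangle* problem gives three $N\times N$ matrices with polynomially bounded integer entries. It asks for $\min_{i,j,k}(A_{ij}+A'_{ik}+A''_{jk})$.

**Theorem 3 (Time Cost).** *Let $F$ be $F_{EBP}$ or $F_{KULL}$, and consider $\kappa$-degenerate networks.*

*(a) If $\mathbb Q$ is $P_5$-free, Problem (1) can be solved exactly in $O(n\log^2n)$ time.*

*(b) Otherwise, for $\kappa\ge s-3$, minimum-weight triangle reduces in $\tilde O(N^2)$ time to one instance of Problem (1). The instance has $O(N^2)$ vertices and polynomially bounded positive integer counts.*

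*(Proof: see Appendix C.)*

In case (b), a near-linear algorithm would give time $N^{2+o(1)}$ for minimum-weight triangle. To our knowledge, this is not known even for detecting an unweighted triangle.

For every tree query, color coding maximizes a *linear* score in $O(m\log n)$ time. The hardness in (b) therefore already occurs for queries that have a near-linear exact projection oracle.

## 5 Case Study

**Queries with an induced $P_5$.** Let $\mathbb S_t$ be the star with $t$ edges, each subdivided once. In particular, $\mathbb S_2=P_5$.

**Theorem 4 (Exact Exponents in Sparse Networks).**

*(a) Suppose $\mathbb Q$ contains an induced $P_5$ but no four pairwise nonadjacent roles. For $\kappa\ge s-3$, we have $h_{\mathbb Q,\kappa}(n)=\Theta(n^{3/2})$.*

*(b) For $\kappa\ge t\ge2$, we have $h_{\mathbb S_t,\kappa}(n)=\Theta(n^{2-1/t})$.*

*(Proof: see Appendix D.)*

Part (a) includes the paths on five and six vertices and the cycles on six and seven vertices.

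**Trees in arbitrary networks.** A *double star* is a tree of diameter three. It is $P_5$-free, but without sparsity its list can be superlinear even in the number of edges.

**Theorem 5 (Tree Queries).** *For a tree $\mathbb Q$,*

$$h_{\mathbb Q}(m)=\begin{cases}\Theta(m)&\text{for a star},\\ \Theta(m^{5/4})&\text{for a double star},\\ \Omega(m^{3/2})&\text{otherwise}.\end{cases}$$

*(Proof: see Appendix E.)*

## 6 Conclusions

In networks of bounded degeneracy, subset scanning with a linear candidate list extends exactly to the $P_5$-free queries. The results are theoretical, and their constants grow quickly with the query size. We have not determined the exact exponent of every query containing an induced $P_5$. For arbitrary networks our classification covers only trees; we do not know whether the triangle has $O(m)$ candidates.

## A Proof of Theorem 1

*Proof of Lemma 1.* Suppose $\operatorname{src}(x)$ and $\operatorname{src}(y)$ intersect and neither contains the other. Choose

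$$r\in\operatorname{src}(x)\setminus\operatorname{src}(y),\qquad r'\in\operatorname{src}(y)\setminus\operatorname{src}(x).$$

Let $X$ and $Y$ be the sets of roles that can reach $x$ and $y$, respectively. Both induce connected subgraphs, and they share a source. Hence $\mathbb Q[X\cup Y]$ is connected.

No edge joins $X\setminus Y$ to $Y\setminus X$, because an arc whose head is in $X$ or in $Y$ has its tail in the same set.

Every neighbor of the source $r$ is reachable from $r$, and $r$ cannot reach $y$. Thus the closed neighborhood of $r$ in $\mathbb Q[X\cup Y]$ lies in $X\setminus Y$. Likewise, that of $r'$ lies in $Y\setminus X$.

The distance from $r$ to $r'$ in this induced subgraph is therefore at least four. A shortest path between them contains an induced $P_5$. □

*Proof of Theorem 1.* Fix $\chi$ and $\vec{\mathbb Q}$, and put $\operatorname{down}(Z)=\{q:\operatorname{src}(q)\subseteq Z\}$. Consider the maps $f$ on $\operatorname{up}(Z)\cup\operatorname{down}(Z)$ that extend $\alpha$ and satisfy $f|_{R(r)}\in\Phi_r$ for all $r\in Z$. We claim that $P(Z,\alpha)$ is the convex hull of their points $w(f(\operatorname{down}(Z)))$.

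The claim holds at a leaf, since $\operatorname{up}(\{r\})=R(r)$. At an internal node, Lemma 1 gives three facts:

- $\operatorname{down}(Z)$ is the disjoint union of $\operatorname{own}(Z)$ and the sets $\operatorname{down}(Z_i)$;
- $\operatorname{up}(Z_i)=\operatorname{up}(Z)\cup\operatorname{own}(Z_i)$;
- $R(r)\subseteq\operatorname{up}(Z)\cup\operatorname{down}(Z_i)$ for every $r\in Z_i$.

Once $\alpha$ is fixed, the restrictions of $f$ to the sets $\operatorname{down}(Z_i)$ can therefore be chosen independently. This proves the claim by (6) and induction. At the root, $\operatorname{down}(Z)=V_{\mathbb Q}$, so the root polygons have convex hull $\Pi_{\chi,\vec{\mathbb Q}}$.

Each $\beta$ extends exactly one $\alpha$. By (3),

$$\sum_\alpha|P(Z,\alpha)|\le\sum_i\sum_\beta|P(Z_i,\beta)|.$$

By (5), the total size at every node is at most $\kappa^{s-1}n$. Summing over orientations and applying (4) gives the stated bound.

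At each node, grouping the maps and performing the polygon operations takes $O(n\log n)$ time. There are $O(1)$ nodes and orientations, and $O(\log n)$ colorings. The final hull is taken over $O(n\log n)$ points. The total time is $O(n\log^2n)$. □

## B Proof of Theorem 2

For a match with $w(S)=(X,Y)$, define its *gap* as $\gamma(S)=Y-X^2$. If all gaps are nonnegative, then every point of gap zero is a corner of $\Pi$, by strict convexity of the parabola.

**Lemma 2 (Forcing).** *Let $\omega_1,\dots,\omega_j$ be integer vertex weights, with $j$ and all $|\omega_i(v)|$ bounded in terms of $\mathbb Q$. Call a match* proper *if it lexicographically maximizes $(\omega_1(S),\dots,\omega_j(S))$.*

*For any $\Gamma\ge0$, the attributes can be changed so that proper matches keep their points and all other matches have gap greater than $\Gamma$. Integer attributes remain integers, polynomially bounded in $\Gamma$ and the old attributes.*

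*Proof.* For a large constant integer $b$, the weight $\omega=\sum_i b^{j-i}\omega_i$ is maximized exactly by the proper matches. Let $\omega^*$ be the maximum. Add $T(\omega^*-s\,\omega(v))$ to the second coordinate of each vertex $v$. This adds $Ts(\omega^*-\omega(S))$ to the second coordinate of $w(S)$. Take an integer $T>\Gamma+\max_S|\gamma(S)|$. □

**Tips.** All our constructions use vertices called *heads*, each with $K$ pendant vertices called *tips*. Fix $t\ge2$ and $L>0$. Each head $a$ has attribute zero and is assigned two numbers $x_a,y_a$ with $|x_a|\le L/8$. Its $k$-th tip has attribute

$$\big(x_a+Lk,\ \ y_a+2tLk\,x_a+tL^2k^2\big).$$

Suppose the nonzero attributes of a match are those of $t$ tips $(a_i,k_i)$ and one further attribute $(0,z)$. Write $x_i=x_{a_i}$ and $y_i=y_{a_i}$. Expanding gives

$$\gamma=z+\sum_i y_i-\Big(\sum_i x_i\Big)^2+\sum_{i<j}\Big[L^2(k_i-k_j)^2+2L(k_i-k_j)(x_i-x_j)\Big].\tag{7}$$

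Each bracket is zero if $k_i=k_j$ and is at least $L^2/2$ otherwise. If all $k_i$ equal $k$, then $X=\sum_i x_i+tLk$, and this value determines both $k$ and $\sum_i x_i$.

**The network $H_t$.** Let $L\ge8N^t$ and $K=N^{t-1}$. The heads are the pairs $(i,j)$ with $1\le i\le t$ and $0\le j<N$. Set $x_{(i,j)}=jN^{i-1}$ and $y_{(i,j)}=0$.

For every tuple $(j_1,\dots,j_t)$, add a *hub* adjacent to the heads $(i,j_i)$. Its attribute is $\big(0,(\sum_i j_iN^{i-1})^2\big)$. The network $H_t$ has $O(N^t)$ vertices and is $t$-degenerate.

A *standard set* consists of a hub, its $t$ heads, and one tip of each head. By (7), standard sets have nonnegative gaps. Those with equal tip indices give $N^tK=N^{2t-1}$ distinct points of gap zero.

**Inserting the query.** Fix an induced $P_5$ in $\mathbb Q$. Associate its five roles, in order, with the five classes of $H_2$: first tips, first heads, hubs, second heads, second tips.

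Add one vertex, called an *anchor*, for each remaining role. Join the anchors to each other as in $\mathbb Q$. Join an anchor to an entire class when the corresponding roles are adjacent.

The resulting network $\mathbb G$ has $O(N^2)$ vertices and is $(s-3)$-degenerate. The anchors together with any standard set induce a copy of $\mathbb Q$. Call these matches *intended*.

We now give five weights for which the proper matches are exactly the intended ones. Each step considers only the matches that maximize all earlier weights. Unspecified weights are zero.

*Step 1.* Let $\omega_1=1$ on anchors. A maximizing match $S$ consists of all anchors and a set $U$ of five vertices of $H_2$. Since $H_2$ has no cycle shorter than eight, $U$ induces a forest.

*Step 2.* For a vertex $p$ of $H_2$, let $\delta(p)$ be its number of anchor neighbors, and let $\omega_2(p)=-\delta(p)$. Write $e_0$ for the number of edges among anchors, and $\delta_0$ for the value of $\delta$ on a standard set. Since $\mathbb G[S]$ contains a copy of $\mathbb Q$,

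$$e_0+\delta(U)+|E(H_2[U])|\ \ge\ |E_{\mathbb Q}|=e_0+\delta_0+4.$$

The forest has at most four edges, so $\delta(U)\ge\delta_0$. If equality holds, then $U$ induces a tree and $\mathbb G[S]\cong\mathbb Q$.

*Step 3.* Let $\omega_3$ be $1$ on heads and $-1$ on hubs. Let $\tau_p$ be the degree of $p$ in the tree on $U$. Every edge has exactly one end that is not a head. Counting the four edges at those ends gives

$$\omega_3(U)=1+\sum_{\text{hubs }p\in U}(\tau_p-2)\le1.$$

At equality, every tip or hub in $U$ has all of its $H_2$-neighbors in $U$.

*Step 4.* Since $\mathbb G[S]\cong\mathbb Q$, the two graphs have the same sum of squared degrees. For an anchor $z$, let $D_z$ be its degree in $\mathbb Q$ and $D_z(S)$ its degree in $\mathbb G[S]$. Then

$$D_z(S)^2\ge2D_zD_z(S)-D_z^2,$$

and $D_z(S)$ is a constant plus the number of neighbors of $z$ in $U$.

A vertex $p\in U$ has squared degree $\delta(p)^2+2\delta(p)\tau_p+\tau_p^2$. Define $\sigma(p)=0$ for heads, and otherwise

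$$\sigma(p)=\sum_{p'\in N_{H_2}(p)}\big(\delta(p)+\delta(p')\big).$$

Step 3 gives $\sum_{p\in U}\delta(p)\tau_p=\sigma(U)$. On $H_2$, set

$$\omega_4(p)=\delta(p)^2+2\sigma(p)+2\sum_{\text{anchors }z\sim p}D_z.$$

These weights are bounded in terms of $\mathbb Q$. Adding the expressions above yields

$$\sum_q\deg_{\mathbb Q}(q)^2\ \ge\ C_1+\omega_4(U)+\sum_{p\in U}\tau_p^2,$$

where $C_1$ does not depend on $S$, and intended matches give equality. The last sum is $14$ for a path, and $16$ or $20$ for the other two trees on five vertices. Hence intended matches maximize $\omega_4$, and in every maximizer $U$ induces a path.

*Step 5.* Let $\omega_5=1$ on tips. A path in $H_2$ contains at most two tips. A five-vertex path with two tips reads tip, head, hub, head, tip, so it is a standard set.

Intended matches attain the maximum at every step, and no others survive. Apply Lemma 2 with $\Gamma=0$. All gaps are now nonnegative, and $N^3$ distinct points have gap zero. Since $n=O(N^2)$, the theorem follows. □

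## C Proof of Theorem 3

Part (a) follows from Theorem 1 and convexity.

For (b), let $W\ge1$ bound the absolute values of the matrix entries. Use the network of Appendix B, before Lemma 2 is applied, with an integer $L\ge8N^2$ such that $L^2>12W$. Increase second coordinates as follows:

- add $A_{ij}$ at the hub $(i,j)$;
- add $A'_{ik}$ at tip $k$ of the head $(1,i)$;
- add $A''_{jk}$ at tip $k$ of the head $(2,j)$.

By (7), an intended match with equal tip indices has gap $A_{ij}+A'_{ik}+A''_{jk}\le3W$. With unequal indices its gap exceeds $3W$. Apply Lemma 2 with $\Gamma=3W$. The minimum gap now equals the minimum triangle weight.

Write the resulting integer attributes as $(x_v,y_v)$, with absolute values at most $B=N^{O(1)}$. It remains to turn minimization of the gap into maximization of $F$.

Put $\mu=2/(2\ln2-1)$ and $\epsilon=1/(bB^3)$, where $b$ is a sufficiently large integer depending only on $s$. Choose integers $c_v$ and $d_v$ within distance one of

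$$\epsilon^{-3}\Big(\frac2s+\mu\epsilon x_v\Big)\quad\text{and}\quad\epsilon^{-3}\Big(\frac1s+\mu\epsilon x_v\ln2+\epsilon^2y_v\Big),$$

respectively. These counts are positive and polynomially bounded. A match with old point $(X,Y)$ has totals $\epsilon^{-3}(2+\xi,\,1+\eta)$, where

$$\xi=\mu\epsilon X+O(\epsilon^3),\qquad \eta=\mu\epsilon X\ln2+\epsilon^2Y+O(\epsilon^3).$$

Taylor's formula gives

$$F_{EBP}(2+\xi,1+\eta)=F_{EBP}(2,1)+\xi\ln2-\eta+\tfrac14(\xi-2\eta)^2+O(|\xi|^3+|\eta|^3).$$

Here $\xi\ln2-\eta=-\epsilon^2Y+O(\epsilon^3)$ and $\xi-2\eta=-2\epsilon X+O(\epsilon^2B)$. Since $F_{EBP}$ is homogeneous of degree one, the score of the match is

$$\epsilon^{-3}F_{EBP}(2,1)-bB^3\gamma(S)+O(B^3).\tag{8}$$

The constant in the error term does not depend on $b$. Gaps are integers, so for large $b$ every maximizer of the score minimizes the gap.

For $F_{KULL}$, add an isolated vertex whose counts make $C_0=D_0=n\epsilon^{-6}$. It belongs to no match. For every match,

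$$(C_0-C)\ln\frac{C_0-C}{C_0-D}=D-C+O\big((D-C)^2/C_0\big).$$

Thus $F_{KULL}=F_{EBP}+O(1)$, and (8) applies again. □

## D Proof of Theorem 4

We use the standard device of separating large objects from small ones.

**Lemma 3.** *Let nonempty polygons $P_a$ have total size at most $N$. Consider terms $R_\ell+\sum_{a\in A_\ell}P_a$, where $|A_\ell|\le t$ and the nonempty polygons $R_\ell$ have total size at most $M$. For fixed $t$ and every $\theta\ge1$, the number of corners of the convex hull of these terms is*

$$O\big(M\theta+N(1+N/\theta)^{t-1}\big).$$

*Proof.* Call $a$ heavy if $|P_a|>\theta$. There are at most $N/\theta$ heavy indices. Group the terms by their set $A$ of heavy indices. The hull of a group is

$$\sum_{a\in A}P_a+\operatorname{conv}\bigcup_\ell\Big(R_\ell+\sum_{a\in A_\ell\setminus A}P_a\Big).$$

There are at most $M$ terms, so the second summands have total size $O(M\theta)$. Each heavy index belongs to at most $(1+N/\theta)^{t-1}$ sets $A$. Apply (3). □

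By (4), each upper bound may be proved for a fixed coloring and orientation.

*Part (a).* The lower bound is Theorem 2. Sources are pairwise nonadjacent, so there are at most three. With one or two sources, the sets $\operatorname{src}(q)$ are nested or disjoint, and Appendix A gives $O(n)$.

Suppose there are three sources. Fix the images of the roles reachable from all three. This partitions the maps counted in (5). Since $\sum_iM_i^{3/2}\le(\sum_iM_i)^{3/2}$, it suffices to prove the bound $O(M^{3/2})$ for a part containing $M$ maps.

For the three pairs of sources, let $x,y,z$ denote assignments to the roles reachable from exactly that pair. Charge the attribute of each role to one source that reaches it. For each source, collect the maps with the same two shared assignments into a polygon. The required hull is

$$\operatorname{conv}\bigcup_{x,y,z}(P_{xy}+P_{yz}+P_{xz}),$$

and these polygons have total size at most $M$.

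Let $N_x$ be the total size of the polygons whose index includes $x$, and define $N_y,N_z$ likewise. Among the nonempty terms with $N_x,N_y,N_z\le\sqrt M$, each polygon occurs at most $\sqrt M$ times. These terms contribute at most $M^{3/2}$ corners.

For a fixed $x$ with $N_x>\sqrt M$, apply Lemma 3 with $t=2$ and $\theta=N_x/\sqrt M$, using the polygons $P_{yz}$ as the $R_\ell$. This gives $O(N_x\sqrt M)$ corners. Summing over $x$, and treating $y$ and $z$ in the same way, gives $O(M^{3/2})$.

*Part (b), upper bound.* For a vertex $a$ colored by the middle role of a leg, let $P_a$ be $w(a)$ plus the hull of the attributes of its admissible end vertices. These polygons have total size $O(n)$.

Consider the legs whose middle role points to the center. On such a leg, each $a$ serves at most $\kappa$ centers. For a center $v$, define

$$R_v=w(v)+\sum_{\text{such legs}}\operatorname{conv}\bigcup_{a\to v}P_a,$$

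where each union runs over the middle vertices of that leg. Then $\sum_v|R_v|=O(n)$.

On the remaining legs, $v$ has at most $\kappa^t$ joint choices of middle vertices. After discarding empty terms, Lemma 3 applies with $M,N=O(n)$. Taking $\theta=n^{1-1/t}$ gives $O(n^{2-1/t})$.

*Part (b), lower bound.* Use $H_t$, with $\omega_1=1$ on tips. A tip can only be the end of a leg. If a match contains $t$ tips, then its middle vertices are distinct heads and its center is a hub. The proper matches are therefore the standard sets. Lemma 2 gives $N^{2t-1}$ corners on $O(N^t)$ vertices. □

## E Proof of Theorem 5

A tree of diameter at least four contains an induced $P_5$. The networks in Theorem 2 have $m=O(n)$, which proves the last case.

For the two upper bounds, fix a coloring, as (4) permits. For a vertex $a$ colored by a central role, let $P_a$ be $w(a)$ plus, for each adjacent leaf role, the hull of the attributes of the neighbors of $a$ with that color. By (3), $\sum_a|P_a|=O(m)$.

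*Stars.* Here $\Pi_\chi=\operatorname{conv}\bigcup_aP_a$ has $O(m)$ corners. Disjoint copies give the lower bound.

*Double stars, upper bound.* Now $\Pi_\chi=\operatorname{conv}\bigcup_{ab}(P_a+P_b)$, where $ab$ runs over the edges between the two central classes. Call $a$ heavy if $|P_a|>m^{1/4}$, and light otherwise.

For each edge with a light end, choose such an end $b$ and assign the edge to its other end $a$. The edges assigned to $a$ have hull $P_a+\operatorname{conv}\bigcup_bP_b$. These hulls have total size $O(m^{5/4})$.

It remains to treat edges with two heavy ends. There are $O(m^{3/4})$ heavy polygons, with $O(m)$ edge normals in total. Cut the circle of directions into $O(m^{1/4})$ open arcs, each containing at most $m^{3/4}$ normals, counted with multiplicity.

A polygon with $j$ normals in an arc has at most $j+1$ corners that are optimal for a direction in that arc. So each arc involves only $O(m^{3/4})$ corners of heavy polygons.

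Every corner of the remaining hull uniquely maximizes some direction in one of the arcs. It is then a sum of two of that arc's points. Eisenbrand *et al.* [2008] prove that a set in convex position inside the Minkowski sum of two planar $N$-point sets has $O(N^{4/3})$ points. Each arc therefore contributes $O(m)$ corners, for a total of $O(m^{5/4})$.

*Double stars, lower bound.* Like Bílka *et al.* [2010], we start from a configuration with many point–line incidences. The points of $[r]\times[2r^2]$ and the lines $y=\lambda x+\nu$, with $\lambda\in[r]$ and $\nu\in[r^2]$, have $r^4$ incidences.

After a generic projective transformation, the points have distinct abscissae and the lines have distinct finite slopes. After a further generic vertical scaling, all sums of an abscissa and a slope are distinct.

Make each point and each line a head, and join incident pairs. In the new coordinates, assign

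$$(x_a,y_a)=\begin{cases}(x,\ x^2+2y)&\text{to a point }(x,y),\\ (\lambda,\ \lambda^2-2\nu)&\text{to a line }y=\lambda x+\nu.\end{cases}$$

Attach $K=r$ tips to each head as in Appendix B, with $t=2$ and $L$ large enough. Suppose the two centers of $\mathbb Q$ have $p$ and $q$ leaves. Attach $p-1$ *extra* pendant vertices to each point and $q-1$ to each line, all with attribute zero. The network has size $O(r^4)$.

We use three weights in Lemma 2.

1. Let $\omega_1=1$ on tips and extra vertices. A maximizing match consists of an incident point and line, carrying $(p,q)$ or $(q,p)$ such vertices.
2. Let $\omega_2=p-q$ on the tips and extra vertices attached to points. This selects $(p,q)$.
3. Let $\omega_3=1$ on extra vertices. This selects all extra vertices of the two heads, leaving one tip at each.

For an incident pair, the part of (7) outside the bracket equals $2(y-\lambda x-\nu)=0$. Proper matches therefore have nonnegative gaps. Those with equal tip indices give $r^4\cdot r$ distinct points of gap zero. Lemma 2 yields $r^5=\Omega(m^{5/4})$ corners. □
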